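\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\id}{\operatorname{I}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\sx}{\mathsf x}
\newcommand{\sy}{\mathsf y}

\title[Identifiability with light-tailed random time observations]{Identifiability for uniformly sparse Markov chains on infinite state spaces with light-tailed random time observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A Markov chain with transition matrix $P$, observed after unrecorded iid time gaps with law $\mu$, has transition matrix $Q=G_\mu(P)$, where $G_\mu$ is the generating function of $\mu$. On a finite state space, $Q$ does not in general determine $\mu$. We consider irreducible chains on an infinite state space whose non-zero transition probabilities are bounded below, with unknown support, and gaps with all exponential moments. Suppose that the chains are reversible, or that $G_\mu$ is one-to-one near the closed unit disc, or that $\mu$ is Poisson. We prove that $G_\mu(P)=G_\nu(P')$ forces $G_\mu=K\circ A$ and $G_\nu=K\circ B$, with $K$ entire and $A,B$ polynomials. No genericity is needed. It follows that the generator of a reversible continuous-time chain of this kind, with bounded rates, and its gap law are both determined up to the unit of time. For compact classes of identifiable gap laws and chains with zero diagonal, we deduce tests on $P$ and $\mu$ on large finite state spaces, which use $O(\log N)$ visits to each of the $N$ states, with non-explicit constants. Identifiability fails for every geometric gap law.
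\end{abstract}

\maketitle

\section{Introduction}

Records of a Markov process often show the order in which states were seen, but not how many transitions separated them. A queue inspected from time to time is a typical case. Barsotti, De Castro, Espinasse and Rochet \cite{BDER} model this by a chain with transition matrix $P$, observed after iid time gaps with unknown law $\mu$. The observations form a Markov chain with transition matrix $Q=G_\mu(P)$, where $G_\mu$ is the generating function of $\mu$.

Inference in this model depends on two questions. Does $Q$ determine $\mu$? Does it determine $P$ when the positions of the zeros of $P$ are unknown?

The known answers concern a fixed finite state space and rest on the relation $PQ=QP$. In \cite{BDER}, $P$ is estimated when enough of its zeros are known, and the case of an unknown support is left open. Barsotti, Philippe and Rochet \cite{BPR} build tests on $P$ and on $\mu$, assuming that given affine constraints identify $P$. They note that $\mu$ itself cannot in general be recovered. De Castro, Espinasse and Rochet \cite{DER} recover a symmetric matrix with zero diagonal, and its support, from its eigenspaces, for generic weights on suitable graphs. In other work on random sampling, such as \cite{AP,CT}, the gaps are observed.

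We show that an infinite state space can take the place of prior constraints. The chains considered are irreducible, their non-zero transition probabilities are bounded below, and $\mu$ has all exponential moments. One ambiguity cannot be avoided: several steps of the chain may be counted as a single step of another chain. This changes $G_\mu$ by composition with a polynomial. Our main theorem says that any two gap laws compatible with the same $Q$ differ only by composition with polynomials. It holds for all reversible chains in the class. It also holds for all non-reversible ones if $\mu$ is Poisson or $G_\mu$ is one-to-one near the closed unit disc. The support is unknown, the weights need not be generic, and the competing gap law is arbitrary.

For continuous-time chains with bounded rates the polynomials must be affine. In the reversible case, the generator and the entire gap law are then identified up to the unit of time. The theorem also has consequences for finite chains: within suitable compact models, the set of pairs $(P,\mu)$ compatible with $Q$ shrinks to a point as the number of states grows.

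The proof does not use commutation. It uses the probabilities of reaching distant states, which force $G_\nu^{-1}\circ G_\mu$ to be an algebraic function.

Section \ref{sec:prob} describes the model. Section \ref{sec:id} states the identifiability results and Section \ref{sec:test} derives the tests. Section \ref{sec:ex} shows what fails without the main assumptions. The proofs are collected in the Appendix.

\section{The problem}\label{sec:prob}

Let $X$ be a Markov chain on a countable set $\mathcal E$ with transition matrix $P$. Let $\tau_1,\tau_2,\dots$ be iid and independent of $X$, with law $\mu\neq\delta_0$ on $\mathbb N=\{0,1,\dots\}$. One observes only $Y_k=X_{\tau_1+\dots+\tau_k}$, a Markov chain with transition matrix
$$Q=G_\mu(P)=\sum_{\ell\ge0}\mu(\ell)P^\ell .$$
A single trajectory determines $Q$ if $Y$ is irreducible and recurrent. We ask what $Q$ says about $(P,\mu)$.

Call $P$ \emph{$\varepsilon$-sparse} if each entry is either $0$ or at least $\varepsilon$, and \emph{uniformly sparse} if this holds for some $\varepsilon>0$. This says nothing about where the zeros are. Examples include:
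\begin{enumerate}[label=\alph*)]
\item the random walk on any graph of bounded degree, with conductances bounded above and below;
\item the jump chain of an $M/M/c$ queue, or of a Jackson network of finitely many such queues;
\item a nearest-neighbour walk on $\mathbb Z^d$ in any uniformly elliptic environment.
\end{enumerate}
Reversibility refers to a positive measure, which may be infinite. We call $\mu$ \emph{light-tailed} if all its exponential moments are finite, that is, if $G_\mu$ is entire.

Suppose that $G_\mu=K\circ A$, where $K$ is a generating function and $A$ is the generating function of a bounded variable. Then $Q=K(A(P))$, and $A(P)$ is again uniformly sparse. So $P$ cannot be told apart from a chain that makes the steps of $P$ in batches. When $A$ has degree one, this only replaces $P$ by a lazy version $\theta P+(1-\theta)\id$.

We call a light-tailed law $\mu\ne\delta_0$ \emph{primitive} if $G_\mu$ cannot be written $K\circ A$ with $K$ entire and $A$ a polynomial of degree at least two. The laws that come from continuous time have this property.

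\begin{lemma}\label{lem:prim}
Every light-tailed mixture of Poisson laws, other than $\delta_0$, is primitive.
\end{lemma}

\section{Identifiability of $P$ and $\mu$}\label{sec:id}

We compare $(P,\mu)$ with a second pair $(P',\nu)$, where $\nu$ is any probability on $\mathbb N$. The assumptions are as follows.
\begin{itemize}
\item[\textbf{A1.}] The set $\mathcal E$ is infinite, and $P,P'$ are irreducible and uniformly sparse.
\item[\textbf{A2.}] The law $\mu\neq\delta_0$ is light-tailed.
\item[\textbf{A3.}] At least one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $P$ and $P'$ are reversible;
\item $G_\mu$ is one-to-one on a disc $\{|x|<r\}$ with $r>1$;
\item $\mu$ is a Poisson law.
\end{enumerate}
\end{itemize}
Condition (b) excludes the aliasing that can occur even when $\mu$ is known. It holds if $\operatorname{Re}G_\mu'>0$ on the closed unit disc. This covers light-tailed laws with $\mu(1)>\sum_{\ell\ge2}\ell\mu(\ell)$, and Poisson mixtures whose intensity is bounded by a constant less than $\pi/2$.

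\begin{theorem}\label{th:main}
Assume \textbf{A1}, \textbf{A2} and \textbf{A3}. If $G_\mu(P)=G_\nu(P')$, then $\nu$ is light-tailed and
$$G_\mu=K\circ A,\qquad G_\nu=K\circ B$$
for an entire function $K$ and non-constant real polynomials $A,B$ with $A(1)=B(1)=1$.
\end{theorem}

We do not claim that $K$, $A$ and $B$ have non-negative coefficients. Batching shows that the polynomials cannot be dispensed with. Among primitive laws, only laziness remains.

\begin{corollary}\label{cor:id}
In the setting of Theorem \ref{th:main}, let $\mu$ and $\nu$ be primitive.
\begin{enumerate}[label=(\roman*)]
\item There is $\theta>0$ such that $G_\nu(y)=G_\mu(\theta y+1-\theta)$.
\item Suppose also that both laws satisfy (b), or that $P,P'$ are reversible and $G_\mu,G_\nu$ are one-to-one on $[-1,1]$. Then $P=\theta P'+(1-\theta)\id$.
\item If, in addition, each of $P,P'$ has a zero somewhere on its diagonal, then $P=P'$ and $\mu=\nu$.
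\end{enumerate}
\end{corollary}

For reversible chains in continuous time, primitivity and injectivity are automatic.

\begin{corollary}\label{cor:ct}
Let $L,L'$ be irreducible reversible generators on a countably infinite set, with bounded diagonals and with non-zero jump rates bounded below. Let $T,T'$ be non-negative random variables, where $T$ has all exponential moments and is not almost surely zero. If
$$\mathbb E\,e^{TL}=\mathbb E\,e^{T'L'},$$
then there is $\theta>0$ such that $L=\theta L'$ and $T'$ has the law of $\theta T$.
\end{corollary}

Theorem \ref{th:main} is the conjunction of the next two propositions. For light-tailed laws $\mu,\nu\ne\delta_0$, let
$$f=G_\nu^{-1}\circ G_\mu:[1,\infty)\to[1,\infty).$$

\begin{proposition}\label{pr:alg}
Under the assumptions of Theorem \ref{th:main}, the law $\nu$ is light-tailed, $\nu\neq\delta_0$, and $f$ is an algebraic function.
\end{proposition}

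\begin{proposition}\label{pr:dec}
Let $\mu,\nu\neq\delta_0$ be light-tailed. If $f$ is algebraic, then $G_\mu$ and $G_\nu$ factor as in Theorem \ref{th:main}.
\end{proposition}

The first proof uses the subharmonicity of the decay rate of a resolvent, an idea familiar from Craig and Simon \cite{CS}. It ends with a growth estimate for polynomials, as in Sadullaev's criterion for algebraicity \cite{Sa}. The closest predecessor of Proposition \ref{pr:dec} is the work of Lysenko \cite{Ly}, who treats the corresponding functional equation on curves with one point at infinity. The use of a group of germs at infinity comes from there. Our curve may have several points at infinity, and we rely on the positivity of the coefficients of $G_\mu$ and $G_\nu$.

\section{Tests on large finite state spaces}\label{sec:test}

We now return to $N$ states, the setting of \cite{BPR}. Fix $\varepsilon>0$ and a set $\mathcal L$ of primitive laws, compact in $\ell^1(\mathbb N)$. Let $\mathcal M_N$ be the set of pairs $(P,\mu)$ where $\mu\in\mathcal L$ and $P$ is an irreducible $\varepsilon$-sparse $N\times N$ transition matrix with zero diagonal. We assume the following.
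\begin{itemize}
\item[\textbf{A4.}] Either every $\mu\in\mathcal L$ satisfies (b), or $G_\mu'>0$ on $[-1,1]$ for every $\mu\in\mathcal L$ and $\mathcal M_N$ is restricted to reversible matrices.
\end{itemize}
The class $\mathcal L$ may be infinite-dimensional. For reversible chains, one can take all Poisson mixtures with intensity in a fixed compact subset of $(0,\infty)$. For general chains, one can do the same with a compact subset of $(0,\pi/2)$.

Write $|M|_\infty=\max_{i,j}|M(i,j)|$ and
$$\dist\big((P,\mu),(P',\nu)\big)=\max\big(|P-P'|_\infty,\ \|\mu-\nu\|_1\big).$$

\begin{theorem}\label{th:fin}
Assume \textbf{A4}. For every $\eta>0$ there are $N_0$ and $\delta>0$, depending only on $\eta$, $\varepsilon$ and $\mathcal L$, such that for all $N\ge N_0$ and all pairs in $\mathcal M_N$,
$$|G_\mu(P)-G_\nu(P')|_\infty\le\delta\quad\Longrightarrow\quad\dist\big((P,\mu),(P',\nu)\big)\le\eta .$$
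\end{theorem}

The constant $\delta$ does not depend on $N$, and no condition is placed on the eigenvalues of $P$. The proof is by compactness and gives no values for $N_0$ and $\delta$.

Observe $Y$ until $r$ transitions from each state have been recorded. Let row $i$ of $\hat Q$ be the empirical law of the first $r$ transitions from $i$. For $\alpha\in(0,1)$, set
$$\hat{\mathcal C}=\Big\{(P',\nu)\in\mathcal M_N:\ |G_\nu(P')-\hat Q|_\infty\le\sqrt{\log(2N^2/\alpha)/(2r)}\Big\}.$$
A hypothesis is any subset $\mathcal H_0\subset\mathcal M_N$. We reject it when $\hat{\mathcal C}\cap\mathcal H_0=\emptyset$.

\begin{corollary}\label{cor:test}
Assume \textbf{A4} and $(P,\mu)\in\mathcal M_N$. For all $N$ and $r$, the region $\hat{\mathcal C}$ contains $(P,\mu)$ with probability at least $1-\alpha$, so the test has level at most $\alpha$. If
$$N\ge N_0\quad\text{and}\quad r\ge2\delta^{-2}\log(2N^2/\alpha),$$
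then $\hat{\mathcal C}$ has diameter at most $\eta$. The test then has power at least $1-\alpha$ at every pair whose distance from $\mathcal H_0$ exceeds $\eta$. If also $\eta<\varepsilon$, all matrices in $\hat{\mathcal C}$ have the same support.
\end{corollary}

In particular, one can test $\mu=\mu_0$, or an affine hypothesis on $P$, without the identifiability assumption of \cite{BPR}. For large $N$, the unknown support is recovered exactly, with probability at least $1-\alpha$, for every pair in the model.

\section{Counterexamples}\label{sec:ex}

Exact identifiability needs infinitely many states: for a finite matrix $P$, $G_\mu(P)$ depends on $\mu$ only through finitely many linear functionals. Some restriction on $P'$ is also needed, since $(Q,\delta_1)$ always fits the observations.

Less obviously, no single exponential moment can replace \textbf{A2}, even when the support is known. Let $J$ be the transition matrix of the simple random walk on $\mathbb Z$, and put
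$$P_a=(1-a)J+aJ^3,\qquad 0<a<1.$$
These matrices are symmetric, irreducible and uniformly sparse. They have zero diagonal and the same support.

\begin{proposition}\label{pr:geo}
Let $0<p<1$ and $\mu(\ell)=(1-p)p^{\ell-1}$ for $\ell\ge1$. For all small enough $a,b>0$ there is a law $\nu$ such that
$$G_\mu(P_a)=G_\nu(P_b),$$
and both $\mu$ and $\nu$ satisfy (b). If $a\ne b$, there are no non-constant polynomials $A,B$ with $A(P_a)=B(P_b)$.
\end{proposition}

Thus, if each step is missed independently with probability $p$, however small, a continuum of chains can fit the same observations. No two of them are related by batching.

\section{Conclusion}

For uniformly sparse chains on an infinite state space, light-tailed gaps are determined up to composition with polynomials in each of the three cases of \textbf{A3}. Under the conditions of Corollary \ref{cor:id}, the chain and its gap law are then identified with no knowledge of the support. Two questions remain open. We do not know whether \textbf{A3} can be removed from Theorem \ref{th:main}, and we have no explicit bounds for the constants of Theorem \ref{th:fin}.

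\section{Appendix}

Throughout, $G=G_\mu$ and $H=G_\nu$. Theorem \ref{th:main} and Corollary \ref{cor:id} are proved under a condition weaker than irreducibility, which is needed for Theorem \ref{th:fin}:
\begin{equation}\label{root}
\text{every state is accessible from a fixed state $o$, under $P$ and under $P'$.}
\end{equation}

\medskip
\noindent\textit{Proof of Lemma \ref{lem:prim}.}
We have $G(x)=\mathbb E\,e^{\Lambda(x-1)}$ with $\Lambda\ge0$, so $|G|\le1$ on the left half-plane. Suppose that $G=K\circ A$ with $d=\deg A\ge2$. As $x\to+\infty$, the equation $A(x')=A(x)$ has a solution $x'\sim e^{2\pi i\lfloor d/2\rfloor/d}x$, which lies in the left half-plane. Hence $G(x)=G(x')$ stays bounded, whereas $G(x)\to\infty$. \qed

\bigskip
\noindent\textit{Proof of Proposition \ref{pr:alg}.}
Let $P$ and $P'$ be $\varepsilon$-sparse and put $Q=G(P)=H(P')$.

\medskip
\noindent\textit{Step 1: distant states.}
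Put $|j|=\min\{b:P'^{\,b}(o,j)>0\}$. The rows of $P'$ have finite support and $\mathcal E$ is infinite, so $|\cdot|$ takes every value in $\mathbb N$. Fix $k\ge1$ with $\mu(k)>0$. Let $\mathcal E_0$ be the finite set of states reachable from $o$ in fewer than $k$ steps of $P$. Choose an integer $\kappa\ge1$ such that $|j|\le\kappa$ on $\mathcal E_0$ and $\sum_{b>\kappa}\nu(b)<\mu(k)\varepsilon^k$.

If $P^k(i,j)>0$, then $Q(i,j)\ge\mu(k)\varepsilon^k$. Hence $P'^{\,b}(i,j)>0$ for some $b\le\kappa$, and $|j|\le|i|+\kappa$. Cutting a path into an initial piece of length less than $k$ and blocks of length $k$, we get
\begin{equation}\label{range}
(P^aP'^{\,b})(o,j)>0\quad\Longrightarrow\quad|j|\le\kappa a+b .
\end{equation}
For a state $j$ with $|j|=b$, and any $R\ge1$, it follows that
$$\nu(b)\varepsilon^b\le Q(o,j)\le\sum_{a\ge b/\kappa}\mu(a)\le G(R)R^{-b/\kappa}.$$
So $H$ is entire. Since $\mathcal E\ne\mathcal E_0$, we have $P^k\ne\id$. Thus $Q\ne\id$ and $\nu\ne\delta_0$.

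Choose $j_n$ with $|j_n|=\kappa n$ and put $c_n(a,b)=(P^aP'^{\,b})(o,j_n)$. Then
\begin{equation}\label{cn}
0\le c_n\le1,\qquad c_n(a,b)=0\ \text{ if }a+b<n,\qquad c_n(0,\kappa n)\ge\varepsilon^{\kappa n}.
\end{equation}

\medskip
\noindent\textit{Step 2: a resolvent on the curve $G(x)=H(y)$.}
The graph of $f$ consists of smooth points of the analytic curve $\{G(x)=H(y)\}\subset\C^2$, so it lies in one irreducible component. Let $\cR$ be the normalization of that component. It is a connected non-compact Riemann surface, with a proper holomorphic map $z=(x,y):\cR\to\C^2$. Write $\|z\|=\max(|x|,|y|)$.

In cases (b) and (c), let $P,P'$ act on $\ell^\infty(\mathcal E)$, and let $\Delta$ be the closed unit disc.

In case (a), let $\pi,\pi'$ be reversing measures for $P,P'$. Both are reversing for $Q$, so $\pi/\pi'$ takes the same value at $i$ and $j$ whenever $P^k(i,j)>0$. Every state is reached from $\mathcal E_0$ by such moves. Hence $\pi/\pi'$ takes finitely many values, and $\ell^2(\pi)=\ell^2(\pi')$ with equivalent norms. Let $P,P'$ act on $\ell^2(\pi')$, and put $\Delta=[-1,1]$.

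In every case the spectra of $P$ and $P'$ lie in $\Delta$. Let $\Sigma$ be the compact subset of $\cR$ where $x\in\Delta$ and $y\in\Delta$. Define entire functions of $s$ by
$$G_x(s)=\frac{G(x)-G(s)}{x-s}=\sum_{a\ge0}g_a(x)s^a,\qquad H_y(s)=\frac{H(y)-H(s)}{y-s},$$
so that $g_a(x)=\sum_{\ell>a}\mu(\ell)x^{\ell-a-1}$. On $\cR$ we have
$$(x-P)\,G_x(P)=G(x)-Q=H_y(P')\,(y-P').$$
Therefore the two formulas
$$T=G_x(P)(y-P')^{-1}\quad(y\notin\Delta),\qquad T=(x-P)^{-1}H_y(P')\quad(x\notin\Delta)$$
agree where both apply. This does not require $P$ and $P'$ to commute. They define a holomorphic operator-valued function $T$ on $\cR\setminus\Sigma$. We need three bounds on its entry $t_n=T(o,j_n)$.

First,
\begin{equation}\label{b1}
|t_n|\le\varepsilon^{-\kappa n/2}\,\|T\|.
\end{equation}
On $\ell^\infty$ this is clear. On $\ell^2(\pi')$, use $|T(o,j)|\le\|T\|\sqrt{\pi'(j)/\pi'(o)}$, and note that $\pi'$ grows by a factor of at most $1/\varepsilon$ along a step of $P'$.

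Second, where $\|z\|>1$,
\begin{equation}\label{b2}
|t_n|\le\frac{G'(\|z\|)+H'(\|z\|)}{\|z\|-1}\,\|z\|^{-n}.
\end{equation}
Indeed, if $\|z\|=|y|$, then $t_n=\sum_{a,b}g_a(x)y^{-b-1}c_n(a,b)$. By \eqref{cn}, its modulus is at most $|y|^{-n}(|y|-1)^{-1}\sum_ag_a(|y|)|y|^a$, and the last sum equals $G'(|y|)$. If $\|z\|=|x|$, use the other formula for $T$.

Third, at a point $(x,f(x))$ with $x>1$, all terms of this series are non-negative. So
\begin{equation}\label{b3}
t_n\ge g_0(x)\,f(x)^{-\kappa n-1}\varepsilon^{\kappa n},\qquad g_0(x)>0.
\end{equation}

\medskip
\noindent\textit{Step 3: there is a connected open set $\Omega\subset\cR\setminus\Sigma$ with compact complement in $\cR$.}

\smallskip
\textit{Case (a).} Complex conjugation lifts to an antiholomorphic involution $\iota$ of $\cR$. The quotient $\cR/\iota$ is a connected surface with boundary $\Fix\iota$, so its interior is connected. Thus $\cR\setminus\Fix\iota$, which is dense, is either connected or has two components exchanged by $\iota$. A small $\iota$-invariant disc around $(2,f(2))$ avoids $\Sigma$ and meets every such component. Hence $\cR\setminus(\Sigma\cap\Fix\iota)$ is connected.

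A point of $\Sigma\setminus\Fix\iota$ has the same image in $\C^2$ as its conjugate, so it lies over a singular point of the curve. There are finitely many such points, and removing them preserves connectedness. We take $\Omega=\cR\setminus\Sigma$.

\smallskip
\textit{Case (b).} Let $D=\{|x|<r\}$. Inside $D\times D$, the curve is the graph of $G^{-1}\circ H$ over $W=\{y\in D:H(y)\in G(D)\}$. The domain $G(D)$ is simply connected. By the argument principle, $W$ therefore contains the interior of every Jordan curve that it contains. So $\{\|z\|<r\}\subset\cR$ is a disjoint union of conformal discs. It follows that $\Sigma$ is covered by finitely many disjoint closed coordinate discs. Their complement $\Omega$ is connected.

\smallskip
\textit{Case (c).} Here $G(x)=e^{\lambda(x-1)}$, and $y:\cR\to\C\setminus H^{-1}(0)$ is a covering. If $H$ has no zero, it is an isomorphism and we take $\Omega=\{|y|>1\}$. Otherwise it is an infinite cyclic covering. Its deck group is generated by $\sigma:x\mapsto x+2\pi id/\lambda$, where $d$ is the gcd of the multiplicities of the zeros of $H$.

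Take a disc $\{|y|\le r\}$, $r>1$, with no zero on its boundary and containing zeros whose multiplicities have gcd $d$. Remove small disjoint open discs around all the zeros it contains, on whose closures $|H|<e^{-2\lambda}$. Call the resulting compact set $C$. Then $\Sigma$ lies over the interior of $C$, and $y^{-1}(C)$ is connected. Write $y^{-1}(C)=\bigcup_{j\in\mathbb Z}\sigma^jC_0$, with $C_0$ compact, connected and meeting $\sigma C_0$. For large $j_0$, the two sets $E_\pm=\bigcup_{\pm j\ge j_0}\sigma^jC_0$ are connected and avoid $\Sigma$.

On each boundary circle of $C$, the function $H$ has non-zero winding number. Every lift of that circle is thus a line invariant under a non-zero power of $\sigma$, and it meets both $E_+$ and $E_-$. Each component of $\cR\setminus y^{-1}(\operatorname{int}C)$ contains such a line. The union of these components with $E_+$ and $E_-$ is connected, avoids $\Sigma$, and has relatively compact complement. Let $\Omega$ be the component of $\cR\setminus\Sigma$ containing it.

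\medskip
\noindent\textit{Step 4: the curve is algebraic.}
By \eqref{b1}, the subharmonic functions $n^{-1}\log|t_n|$ are locally uniformly bounded above on $\Omega$. The upper semicontinuous regularization $v$ of their limit superior is therefore subharmonic \cite[Section 3.4]{Ra}. By \eqref{b3}, $v\not\equiv-\infty$. Since $\Omega$ is connected, $v$ is locally integrable on all of $\Omega$. By \eqref{b2}, $v\le-\log\|z\|$ where $\|z\|>1$.

Write $\cR_R=\{\|z\|\le R\}$, and fix $R>1$ with $\cR\setminus\Omega\subset\{\|z\|<R\}$. Choose a connected, relatively compact, smoothly bounded open set $U\supset\cR_R$, and $R'>R$ with $U\subset\cR_{R'}$. Let $\mathfrak g$ be the Green function of $U$ with pole at $(1,1)$. It is at least some $c>0$ on $\cR_R$.

Let $F(x,y)$ be a polynomial of degree at most $d$, $d\ge1$, with $\max_{\cR_R}|F|=1$. The function $\log|F|+2dv$ is subharmonic on $\Omega$. It is non-positive on $\{\|z\|=R\}$ and tends to $-\infty$ as $\|z\|\to\infty$. By the maximum principle,
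$$\log|F|\le-2dv\quad\text{on }\{\|z\|>R\}.$$
We apply the sub-mean inequality to $\log|F|$ in finitely many charts covering the compact set $\{\|z\|=R'\}$. As $v$ is locally integrable, this gives $\log|F|\le C_1d$ on that set, with $C_1$ independent of $F$ and $d$. The same bound holds on $\cR_{R'}$ by the maximum principle.

If $F$ vanishes to order $e$ at the point $(1,1)$ of $\cR$, then $\log|F|\le C_1d-e\mathfrak g$ on $U$. Taking the maximum over $\cR_R$ gives $e\le C_1d/c$. After scaling, this bound applies to every polynomial of degree at most $d$ that is not identically zero on $\cR$.

By linear algebra, some non-zero polynomial of degree at most $d$ vanishes at that point to order at least $\binom{d+2}2-1$. For large $d$, it must vanish on all of $\cR$. Hence $f$ is algebraic. \qed

\bigskip
\noindent\textit{Proof of Proposition \ref{pr:dec}.}
Let $F$ be an irreducible polynomial with $F(x,f(x))=0$. We may take $F$ real. By analytic continuation, $G(x)=H(y)$ on the whole curve $\{F=0\}$.

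Let $\mathbb F=\C((1/t))$ be the field of formal Laurent series at infinity. The \emph{degree} of a series is its largest exponent. A \emph{germ} is a convergent series $g(t)=\chi(g)t+c_0+c_1/t+\cdots$ with $\chi(g)\ne0$. Germs form a group under composition, and the multiplier $\chi$ is a homomorphism.

\medskip
\noindent\textit{Step 1: a group of germs.}
We have $f(x)\sim cx^\gamma$ with $\gamma>0$ rational. If $x\ge1$ and $F(x,y)=0$, then $H(|y|)\ge|H(y)|=H(f(x))$, so $|y|\ge f(x)$. Thus every root of $F(x,\cdot)$, as a Puiseux series at infinity, has leading exponent at least $\gamma$. In the same way, every root of $F(\cdot,y)$ has leading exponent at least $1/\gamma$. Inverting these series shows that the exponents are exactly $\gamma$ and $1/\gamma$. In particular, neither coordinate can tend to infinity on the curve while the other stays bounded. So the symmetric polynomials in the roots of $F(x,\cdot)$ are polynomials in $x$, and likewise with $x$ and $y$ exchanged.

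Take $M$ sufficiently divisible and put $M'=\gamma M$, $\sx(t)=t^M$ and $\sy(t)=f(t^M)$. Then $\sy$ is a real convergent Laurent series. The roots of $F(\sx,\cdot)$ are convergent Laurent series of degree $M'$, and those of $F(\cdot,\sy)$ are convergent Laurent series of degree $M$. Let
$$S=\{g\text{ germ}:\ F(\sx,\sy\circ g)=0\}.$$
Extracting $M'$-th roots shows that, as $g$ runs over $S$, the series $\sy\circ g$ runs $M'$ times over the roots of $F(\sx,\cdot)$. Similarly, $\sx\circ g^{-1}$ runs $M$ times over the roots of $F(\cdot,\sy)$. Consequently,
\begin{equation}\label{trace}
u\in\C[\sx]\ \Longrightarrow\ \sum_{g\in S}u\circ g^{-1}\in\C[\sy],\qquad u\in\C[\sy]\ \Longrightarrow\ \sum_{g\in S}u\circ g\in\C[\sx].
\end{equation}
The finite set $S$ is stable under conjugation of coefficients. It contains the identity and all rotations by $M$-th roots of unity.

Let $\cG$ be the group generated by $S$. The function $\Phi=G\circ\sx=H\circ\sy$ satisfies $\Phi\circ g=\Phi$ for $g\in S$, and hence for $g\in\cG$. As $\Phi$ is a non-constant entire function with non-negative coefficients,
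\begin{equation}\label{out}
|g(t)|\ge t\quad\text{for each $g\in\cG$ and all large $t>0$.}
\end{equation}
Applying this to $g$ and $g^{-1}$ gives $|\chi(g)|=1$.

\medskip
\noindent\textit{Step 2: an averaging operator.}
For $u\in\mathbb F$ and $n\in\mathbb Z$, put
$$\cT u=\frac1{|S|^2}\sum_{g,h\in S}u\circ g^{-1}\circ h,\qquad m_n=\Big|\frac1{|S|}\sum_{g\in S}\chi(g)^n\Big|^2 .$$
If $u$ has degree $n$, then $\cT u-m_nu$ has lower degree. Moreover, $m_n=1$ if and only if $\chi^n=1$ on $\cG$. By \eqref{trace} and the symmetry of $S$, the operator $\cT$ preserves $\R[\sx]$. It is triangular there, with diagonal entries $m_0,m_M,m_{2M},\dots$ So for every positive multiple $n$ of $M$ there are $u_n$ and $r\ge1$ such that
\begin{equation}\label{eig}
u_n\in\R[\sx],\qquad\deg u_n=n,\qquad(\cT-m_n)^ru_n=0 .
\end{equation}

\medskip
\noindent\textit{Step 3: $\chi$ is injective on $\cG$.}
Suppose that its kernel $\cG_1$ is non-trivial. We shall find a coordinate in which $\cG_1$ acts by translations that are both real and purely imaginary.

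\smallskip
\textit{(i) The structure of $\cG$.} A non-trivial element of $\cG_1$ has the form $t(1+ct^{-k}+\cdots)$ with $k\ge1$ and $c\neq0$. Applying \eqref{out} to this element and its inverse gives $c\in i\R$. Take two such elements, with data $(k,c)$ and $(k',c')$. If $k\ne k'$, their commutator has data $(k+k',\pm(k-k')cc')$. Its coefficient is real and non-zero, which is impossible. So $k$ is the same for all of them. A non-trivial commutator would have a larger $k$, so $\cG_1$ is abelian.

Write $g^*u=u\circ g$. For $g\in\cG_1$, the operator $g^*-1$ lowers degrees, and $\log g^*$ is a formal derivation $(ct^{1-k}+\cdots)\,d/dt$. Commuting derivations in one variable are proportional. So there is a single derivation $V=(t^{1-k}+\cdots)\,d/dt$ such that
$$g\in\cG_1\quad\Longrightarrow\quad g^*=e^{cV}\text{ with }c\in i\R .$$
It is real, because $\cG_1$ is stable under conjugation of coefficients. Its kernel consists of the constants, and it sends a series of degree $n\ne0$ to one of degree $n-k$.

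Since $\cG_1$ is normal, $g^*V(g^*)^{-1}=\chi(g)^{-k}V$ for all $g\in\cG$. This conjugation keeps $c$ purely imaginary, so $\chi(g)^k=\pm1$. Thus $\chi(\cG)$ has a finite order $m$, which divides $2k$ and is a multiple of $M$. Let $u=u_m$ be given by \eqref{eig}, so that $(\cT-1)^ru=0$.

\smallskip
\textit{(ii) Removing the finite part.} Let $\cG^+=\{g\in\cG:\chi(g)^k=1\}$, and let $\mathcal Z$ be the group of formal substitutions commuting with $V$. The elements of $\mathcal Z$ with multiplier $1$ are the $e^{cV}$, $c\in\C$. They are central and the quotient is finite cyclic, so $\mathcal Z$ is abelian. In particular, an element of finite order in $\mathcal Z$ is determined by its multiplier.

For $g\in\cG^+$ we have $(g^*)^m=e^{mcV}$ with $c\in i\R$. Hence $g^*=\varrho_ge^{cV}$, with $\varrho_g\in\mathcal Z$ of finite order. The $\varrho_g$ form a finite group. They commute with $\cG$, because conjugation by $\cG$ preserves $\mathcal Z$, orders and multipliers. Let $\Pi$ be the average over this finite group, and let $\mathbb F_0$ be its image. This space is stable under $V$ and $\cG$.

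The series $w=u-\Pi u$ satisfies $(\cT-1)^rw=0$. If it were non-zero, its degree $n$ would satisfy $m_n=1$. Then $\Pi$ would preserve its leading term, contrary to $\Pi w=0$. So $u\in\mathbb F_0$.

\smallskip
\textit{(iii) A power of $V$ kills $u$.} On $\mathbb F_0$, the elements of $\cG^+$ act as $e^{cV}$ with $c\in i\R$. Since $Vu\neq0$, such an operator is the identity only for $c=0$. If $\cG\ne\cG^+$, let $J$ be the action on $\mathbb F_0$ of one element outside $\cG^+$. Then $JV=-VJ$. Also $J^2=e^{cV}$ commutes with $J$, which forces $J^2=1$. Therefore, on $\mathbb F_0$,
$$\cT=\varphi(V)+\psi(V)J .$$
Here $\varphi(s)$ and $\psi(s)$ are finite sums of terms $pe^{cs}$ with $p>0$ and $c\in i\R$, and $\varphi(0)+\psi(0)=1$. If $\cG=\cG^+$, we take $\psi=0$. Direct multiplication gives
$$\big(1-\varphi(-V)+\psi(V)J\big)(1-\cT)=\mathcal N(V),$$
where $\mathcal N(s)=(1-\varphi(s))(1-\varphi(-s))-\psi(s)\psi(-s)$. This function is even, so $\mathcal N(V)$ commutes with both factors. It follows that $\mathcal N(V)^ru=0$.

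For real $s$ we have $\mathcal N(s)=|1-\varphi(s)|^2-|\psi(s)|^2$, and
$$|1-\varphi(s)|\ge1-\operatorname{Re}\varphi(s)\ge1-\varphi(0)=\psi(0)\ge|\psi(s)| .$$
If $\mathcal N\equiv0$, all exponents in $\varphi$ vanish and all exponents in $\psi$ coincide. The elements $g^{-1}\circ h$, $g,h\in S$, generate $\cG$, so $\cG$ would act on $\mathbb F_0$ through a group of order at most two. This is impossible, since $\cG_1$ is infinite and acts faithfully. Hence $\mathcal N(V)$ is a power of $V$ times an invertible power series in $V$, and some power of $V$ kills $u$.

\smallskip
\textit{(iv) The contradiction.} Let $j\ge1$ be maximal with $V^ju\ne0$. Then $V^ju$ is a real constant, and $\xi=V^{j-1}u/V^ju$ is a real series with $V\xi=1$. It has degree $k$. Thus $u$ is a real polynomial in $\xi$, of degree $d=m/k\in\{1,2\}$. For $g\in\cG$ we have $V(\xi\circ g)=\chi(g)^k$, so
$$\xi\circ g=\chi(g)^k\xi+c_g,\qquad c_g\in\C .$$
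It follows that $|S|^{-1}\sum_{g\in S}u\circ g^{-1}$ is also a real polynomial of degree $d$ in $\xi$. It belongs to $\C[\sy]$ by \eqref{trace}. After affine changes, we obtain polynomials $A_1,B_1$ and real numbers $a,b$ with
$$A_1\circ\sx=(\xi-a)^d,\qquad B_1\circ\sy=(\xi-b)^d .$$

Consider the resultant in $w$ of $(w-a)^d-A_1(x)$ and $(w-b)^d-B_1(y)$. It vanishes at $(\sx,\sy)$, so it is divisible by $F$. It therefore vanishes at $(\sx,\sy\circ g)$ for every $g\in S$. This means that some $w$ satisfies
$$w-a=\pm(\xi-a)\qquad\text{and}\qquad w-b=\pm(\xi\circ g-b).$$
So $c_g$ is real for $g\in S$, and hence for all $g\in\cG$. But a non-trivial element of $\cG_1$ sends $\xi$ to $e^{cV}\xi=\xi+c$, with $c\in i\R\setminus\{0\}$. This contradiction proves that $\chi$ is injective.

\medskip
\noindent\textit{Step 4: $\cG$ is finite.}
By Step 3, $\cG$ is abelian. If it is infinite, some $g_0\in S$ has a multiplier that is not a root of unity. Solving term by term gives a formal series $s=t+\cdots$ with $s\circ g_0=\chi(g_0)s$. A formal substitution commuting with an irrational rotation is linear, so $s\circ g=\chi(g)s$ for all $g\in\cG$. Consequently,
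\begin{equation}\label{diag}
\cT\sum_na_ns^n=\sum_nm_na_ns^n .
\end{equation}

The number $m_n=m_{-n}$ is the average of $(\chi(h)/\chi(g))^n$ over $g,h\in S$. Let $\beta<1$ be the proportion of these ratios that are roots of unity. Along any infinite arithmetic progression, the Ces\`aro mean of $m_n$ is at most $\beta$. By Dirichlet's approximation theorem, there is a positive multiple $n_0$ of $M$ with $m_{n_0}>\beta$.

The Skolem--Mahler--Lech theorem \cite{Le} states that a complex linear recurrence sequence with infinitely many zeros vanishes on an infinite arithmetic progression. Hence $\{n:m_n=m_{n_0}\}$ is finite. By \eqref{eig} and \eqref{diag}, $u_{n_0}=\ell\circ s$ for a Laurent polynomial $\ell$ of degree $n_0$. Extracting $n_0$-th roots shows that $s$ converges. Then $\Phi\circ s^{-1}$ is holomorphic outside a disc and invariant under an irrational rotation. So it is constant, which is false.

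\medskip
\noindent\textit{Step 5: the factorization.}
Let $m=|\cG|$, a multiple of $M$. The germ $s=m^{-1}\sum_{g\in\cG}\chi(g)^{-1}g$ satisfies $s\circ g=\chi(g)s$, so \eqref{diag} holds again. Write $u_m=A\circ\sx$. By \eqref{eig}, $u_m$ is a series in $s^m$, so it is $\cG$-invariant. By \eqref{trace}, $u_m=B\circ\sy$ for a polynomial $B$. Thus $A=B\circ f$ on $[1,\infty)$. In particular, $B$ is real and $A(1)=B(1)$. Adding a constant, we make this common value $1$.

The polynomial $u_m$ has degree $m$ in $t$. So for large $|t|$, the solutions of $u_m(t')=u_m(t)$ are exactly the $m$ points $g(t)$, $g\in\cG$. Since $\Phi$ is invariant, $G$ is constant on $A^{-1}(w)$ for all large $|w|$. The function
$$K(w)=\frac1{\deg A}\sum_{A(x)=w}G(x),$$
with roots counted by multiplicity, is entire. The identity $G=K\circ A$ holds for large $|x|$, hence everywhere. Finally, $H\circ f=K\circ B\circ f$, so $H=K\circ B$. This proves the proposition, and with it Theorem \ref{th:main}. \qed

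\bigskip
\noindent\textit{Proof of Corollary \ref{cor:id}.}
By primitivity, $A$ and $B$ are affine. They fix $1$, which gives (i) with $\theta=H'(1)/G'(1)>0$.

For (ii), we may assume $\theta\le1$, exchanging the two pairs if necessary. Then $P''=\theta P'+(1-\theta)\id$ is stochastic and $G(P)=G(P'')=Q$. Under (b), the holomorphic functional calculus on $\ell^\infty(\mathcal E)$ gives $P=G^{-1}(Q)=P''$. In the reversible case, take polynomials $p_n$ converging uniformly to $G^{-1}$ on $G([-1,1])$. By the spectral theorem, $p_n(Q)$ converges entrywise both to $P$ and to $P''$.

For (iii), all diagonal entries of $P=P''$ are at least $1-\theta$, so $\theta=1$. \qed

\bigskip
\noindent\textit{Proof of Corollary \ref{cor:ct}.}
Let $q$ be at least twice the modulus of every diagonal entry of $L$ and $L'$. The matrices $P=\id+L/q$ and $P'=\id+L'/q$ are reversible and satisfy \textbf{A1}. The hypothesis reads $G(P)=H(P')$, where
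$$G(x)=\mathbb E\,e^{qT(x-1)},\qquad H(y)=\mathbb E\,e^{qT'(y-1)}.$$
By Theorem \ref{th:main}, $H$ is entire and non-constant. By Lemma \ref{lem:prim}, both laws are primitive. Both generating functions are strictly increasing on $[-1,1]$, so Corollary \ref{cor:id} applies. Part (i) says that $T'$ and $\theta T$ have the same Laplace transform. Part (ii) says that $L=\theta L'$. \qed

\bigskip
\noindent\textit{Proof of Theorem \ref{th:fin}.}
Suppose the statement fails. Then there are $N_n\to\infty$ and pairs $(P_n,\mu_n),(P_n',\nu_n)\in\mathcal M_{N_n}$, at distance more than $\eta$, with $|G_{\mu_n}(P_n)-G_{\nu_n}(P_n')|_\infty\to0$.

Give the label $1$ to a state whose row attains $|P_n-P_n'|_\infty$. Label the other states by breadth-first search from $1$ in the directed graph of $P_n+P_n'$. The out-neighbours of $i$ then have labels at most $1+2i/\varepsilon$, and every $j>1$ has an in-neighbour $i<j$.

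Along a subsequence, $P_n$ and $P_n'$ converge entrywise to matrices $P$ and $P'$ on $\{1,2,\dots\}$, and $\mu_n,\nu_n$ converge in $\ell^1$ to $\mu,\nu\in\mathcal L$. The bound on the labels shows that $P$ and $P'$ are stochastic, and that each fixed power of $P_n$ or $P_n'$ converges entrywise to the same power of the limit. Hence $G_\mu(P)=G_\nu(P')$. Both limits are $\varepsilon$-sparse with zero diagonal, and every state is accessible from $1$ in the graph of $P+P'$.

By \textbf{A4}, $\mu(1)>0$ and $\nu(1)>0$. So every edge of $P$ is an edge of $G_\nu(P')$, and can be replaced by a path of $P'$. The converse also holds. This gives \eqref{root} with $o=1$.

In the reversible case, normalize the reversing measure of $P_n$ by $\pi_n(1)=1$. If $j$ is reached from $1$ in $\ell$ steps of $P$, then $\varepsilon^\ell\le\pi_n(j)\le\varepsilon^{-\ell}$ for large $n$. A further subsequence gives a reversing measure for $P$, and likewise for $P'$.

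Corollary \ref{cor:id} now yields $P=P'$ and $\mu=\nu$. So $\|\mu_n-\nu_n\|_1\to0$, and the first row of $P_n-P_n'$ tends to zero uniformly. By the choice of state $1$, the distance between the two pairs tends to zero, a contradiction. \qed

\bigskip
\noindent\textit{Proof of Corollary \ref{cor:test}.}
Since $\mu(1)>0$, the chain $Y$ is irreducible. By the strong Markov property, its successive transitions from a given state are iid. Hoeffding's inequality and a union bound give
$$\mathbb P\big(|\hat Q-Q|_\infty>s\big)\le2N^2e^{-2rs^2},$$
which proves the claims on coverage and level. For $r$ as stated, any two pairs in $\hat{\mathcal C}$ have observed transition matrices within $\delta$ of each other. Theorem \ref{th:fin} then bounds the diameter, and the claim on power follows. Finally, two $\varepsilon$-sparse matrices at distance less than $\varepsilon$ have the same support. \qed

\bigskip
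\noindent\textit{Proof of Proposition \ref{pr:geo}.}
Here $G(x)=(1-p)x/(1-px)$. Put $A_a(x)=(1-a)x+ax^3$ and $R=2/p$. For small $a$ and $b$, the function $h=A_a\circ A_b^{-1}$ is holomorphic and one-to-one on $\{|y|<2R\}$. It is real, it fixes $0$ and $1$, and it tends uniformly to the identity as $a,b\to0$.

Let $H=G\circ h$. On $\{|y|\le R\}$ we can write
$$H(y)=\frac{c}{1-y/\rho}+W(y),$$
where $\rho\to1/p$ and $c\to(1-p)/p$ are real, and $W$ is holomorphic and tends uniformly to a constant. By Cauchy's estimates, the coefficient of $y^\ell$ in $H$ is $c\rho^{-\ell}+o(1)R^{-\ell}$, uniformly in $\ell\ge1$. These coefficients are therefore all positive for small $a,b$. Since $H(0)=0$ and $H(1)=1$, the function $H$ is the generating function of a law $\nu$. Both $G$ and $H$ satisfy (b). Evaluating $H\circ A_b=G\circ A_a$ at the matrix $J$ gives $H(P_b)=G(P_a)$.

Suppose that $A(P_a)=B(P_b)$. The powers of $J$ are linearly independent, so $A\circ A_a=B\circ A_b$, and $A,B$ have the same degree $d\ge1$. The ratio of the coefficients of $x^{3d-2}$ and $x^{3d}$ is $d(1-a)/a$ on one side and $d(1-b)/b$ on the other. Hence $a=b$. \qed

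\end{document}
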